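# The EM algorithm for ill-posed integral equations: regularization under rough noise and sharp limits for early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the EM (Richardson–Lucy) iteration for an equation $Ax=y$ with a Markov kernel, assuming that some solution has finite Kullback–Leibler divergence from the initial guess. The data may be any nonnegative function within $L^1$ distance, or only squared Hellinger distance, $\delta$ of $y$. For every kernel, a discrepancy principle terminates, and its limiting squared Hellinger error is at most the limiting Kullback–Leibler error of the noise-free iteration. The stopped iterates converge to a solution in the $L^1$ norm if the kernel dominates a positive multiple of $y$. They do so for every kernel, including the Radon transform, if the quotient in the iteration is truncated at a fixed level $R\ge e$.

For kernels bounded above and away from zero, we also treat data consisting of $n$ unbinned counts. The untruncated iteration, stopped after $k_n$ steps, converges almost surely in $L^1$ for all such problems if and only if $k_n\to\infty$ and $k_n=O(\sqrt n)$. For deterministic noise, the exact a priori range over the same class is $k\to\infty$, $k\delta\to0$.

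## 1 Introduction

The EM algorithm [7] for Poisson data is a standard reconstruction method in emission tomography [17] and, under the names of Richardson [16] and Lucy [12], in image deblurring. Its continuous form was proposed in [10] for equations of the first kind,
$$Ax=y,\qquad (Ax)(s)=\int_\Omega a(s,t)x(t)\,dt, \tag{1}$$
where each $a(\cdot,t)$ is a probability density. It reads
$$x_{k+1}=x_k\,A^*\!\left(\frac{y}{Ax_k}\right). \tag{2}$$
Along (2), the Kullback–Leibler residual and the Kullback–Leibler error both decrease [13]. When the data are noisy, the iteration has to be stopped early.

Resmerita, Engl and Iusem [15] analysed (2) as a regularization method for data with $\|y^\delta-y\|_1\le\delta$. They assume two-sided positive bounds $m\le a\le M$ and $m_1\le y^\delta\le M_1$, and all four constants enter their stopping rule. For a bounded solution and a bounded initial guess, their Theorem 6.4 asserts that a subsequence of the stopped iterates converges weakly in every $L^p$, $p<\infty$.

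A corrigendum followed. Later accounts either assume that the iterates are bounded in some $L^p$ with $p>1$ [8, Theorem 4.4], or state only convergence of the residuals [5, Theorem 4.5]. Both keep the four bounds. Related work deals with stopping rules in finite dimensions [1], with finitely many detectors and measure-valued limits [14], and with an entropic Landweber method [3]. For unbinned counts, [4] proves convergence to the discrete maximum likelihood estimator at a fixed sample size, and supports early stopping by simulations.

The four bounds exclude the applications for which the algorithm was designed. The kernel of tomography is singular, histograms of counts have empty bins, and unbinned counts have no density at all. The difficulty is that the usual error measure, the divergence $d(z,x_k^\delta)$ between a solution $z$ and a noisy iterate, can be infinite after one step, however small the noise is. We replace $z$ by a nearby function that depends on the data, and show that its divergence from the iterates is almost monotone.

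We assume throughout that $d(z,x_0)<\infty$ for some solution $z$, and obtain the following results.

* For every Markov kernel, a stopping rule with no problem-dependent constants terminates. Its limiting squared Hellinger error is at most $\lim_k d(z,x_k)$, computed with exact data. No pointwise bound on the noisy data is needed (Theorem 6.1).
* The stopped iterates converge in the $L^1$ norm if $a(s,t)\ge c\,y(s)$ for some $c>0$. For arbitrary kernels the same holds if the quotient in (2) is truncated at a level $R\in[e,\infty)$. The solution need not be bounded or unique (Theorem 6.1). Binned Poisson counts are covered (Corollary 6.2).
* If $0<m\le a\le M$ and (2) is run on $n$ unbinned counts, any deterministic $k_n\to\infty$ with $k_n=O(\sqrt n)$ gives almost sure convergence in $L^1$ (Theorem 7.2).
* Neither this range nor its analogue for deterministic noise can be enlarged over that class of kernels (Theorem 8.1). Nor can $L^1$ be replaced by $L^p$ with $p>1$, even with the weak topology (Proposition 8.2).

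Truncating the quotient is a familiar numerical safeguard, and no novelty is claimed for it. Under the hypotheses of [15] it is inactive when $R\ge M_1/m$.

Sections 2 and 3 contain the setting and the basic inequality. Section 4 gives the auxiliary facts about exact data. Deterministic noise is treated in Sections 5 and 6, unbinned counts in Section 7, and counterexamples in Section 8.

## 2 Notation and assumptions

Let $\Omega$ and $\Sigma$ be Borel subsets of Euclidean spaces, with $\sigma$-finite Borel measures written $dt$ and $ds$. Let $\Delta$ be the set of probability densities on $\Omega$. For $\alpha,\beta\ge0$ put
$$\varphi(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta,$$
with $\varphi(0,\beta)=\beta$, and $\varphi(\alpha,0)=\infty$ for $\alpha>0$. This function is convex and lower semicontinuous, and $\varphi(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2$. For $u,v\in L^1_+$ define
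$$d(u,v)=\int\varphi(u,v),\qquad H(u,v)=\|\sqrt u-\sqrt v\|_2 .$$
Then
$$H^2(u,v)\le d(u,v),\qquad H^2(u,v)\le\|u-v\|_1\le\big(\|u\|_1^{1/2}+\|v\|_1^{1/2}\big)H(u,v). \tag{3}$$
We also use the log-sum inequality, a form of Jensen's inequality valid on any measure space:
$$\Big(\int u\Big)\log\frac{\int u}{\int v}\le\int u\log\frac uv . \tag{4}$$

The standing assumptions are the following.

**(A1)** *There is a Markov kernel $\kappa(t,ds)$ from $\Omega$ to $\Sigma$ such that, for each $x\in L^1_+(\Omega)$, the measure $\int x(t)\kappa(t,\cdot)\,dt$ has a density. This density is $Ax$.*

**(A2)** *The initial guess satisfies $x_0\in\Delta$, $x_0>0$ a.e. and $Ax_0>0$ a.e.*

**(A3)** *There is $z\in\Delta$ with $Az=y$ and $d(z,x_0)<\infty$.*

We call any $z$ as in (A3) an *admissible solution*. The positivity in (A2) can be arranged by shrinking $\Omega$ and $\Sigma$.

Put $A^*v(t)=\int v(s)\,\kappa(t,ds)$. Then $A^*1=1$ and $\int vAx=\int xA^*v$ for $x,v\ge0$. A null subset of $\Sigma$ is $\kappa(t,\cdot)$-null for a.e. $t$.

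Assumption (A1) covers (1). It also covers the normalized Radon transform on the unit disc, where $\kappa(t,\cdot)$ is the uniform distribution on the lines through $t$.

Two further conditions are used only where stated.

**(K1)** *There is $c>0$ with $\kappa(t,ds)\ge c\,y(s)\,ds$ for a.e. $t$.*

**(K2)** *$\kappa(t,ds)=a(s,t)\,ds$, where $a$ is jointly measurable and $0<m\le a\le M$.*

Condition (K2) is the kernel hypothesis of [15]. It implies (K1) with $c=m/M$.

Fix $R\in[e,\infty]$. Let $g\in L^1_+(\Sigma)$ and $x\in L^1_+(\Omega)$ be such that $p=Ax>0$ a.e. on $\{g>0\}$. One step of the iteration with data $g$ is
$$x^+=x\,A^*r,\qquad r=\min\{g/p,R\}\ \text{ on }\{g>0\},\qquad r=0\ \text{ on }\{g=0\}. \tag{5}$$
The case $R=\infty$ is the EM algorithm (2).

## 3 Basic properties of the iteration

We first check that (5) can be iterated.

**Lemma 3.1** Under (A1), one has $Ax^+>0$ a.e. on $\{g>0\}$. Moreover, $\int x^+=\int\min\{g,Rp\}$, where the right side means $\int g$ if $R=\infty$.

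**Proof:** The identity is $\int x^+=\int pr$. Let $E=\{g>0,\ Ax^+=0\}$. Then $\int x\,(A^*r)(A^*1_E)=0$. Since $r>0$ on $E$, we have $A^*r>0$ wherever $A^*1_E>0$. Hence $\int_Ep=\int xA^*1_E=0$, and $E$ is null. □

The next inequality is the main tool. Its use of (4) goes back to [6]; see also [15, Proposition 5.2]. Here we first remove from the solution the mass that is missing in the data.

**Proposition 3.2** Assume (A1). Let $z\in\Delta$ and $y=Az$, and let $g,x,p,x^+$ be as in (5). Put
$$\underline y=\min\{y,g\},\qquad\theta=\underline y/y,\qquad u=zA^*\theta,$$
where quotients with denominator $y$ are set to zero on $\{y=0\}$. Then $0\le u\le z$ and $\|z-u\|_1=\|(y-g)_+\|_1$. If $d(u,x)<\infty$, then
$$\varphi(u,x^+)\le\varphi(u,x)+x^++z\big(1+A^*\sqrt{p/y}\big)\quad\text{a.e.}, \tag{6}$$
$$d(u,x^+)+H^2(\underline y,Ax)\le d(u,x)+2H^2(y,g). \tag{7}$$

**Proof:** The first assertions follow from $0\le\theta\le1$ and $\int u=\int\underline y$.

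Put $\psi=\theta\log(\theta/r)+1-\theta$, with $\psi=1$ where $\theta=0$. Where $\theta>0$, we have $0<r<\infty$ and $\theta/r\le\max\{p/y,1\}$. Therefore
$$\psi\le1+\sqrt{p/y},$$
and the positive part of $y\psi$ is integrable.

At a.e. point with $u>0$, the numbers $x$, $b=A^*\theta$ and $q=A^*r$ are positive and finite. By (4) and $-b\log b\le1-b$, we have $-b\log q\le A^*\psi$. Since $\varphi(u,xq)=\varphi(u,x)-u\log q+xq-x$, this gives
$$\varphi(u,x^+)\le\varphi(u,x)+zA^*\psi+x^+-x. \tag{8}$$
Where $u=0$, either $z=0$ or $A^*\psi=1$, so (8) holds there too. This proves (6).

Integrating (8) yields $d(u,x^+)\le d(u,x)-\int F$, where $F=-y\psi-p(r-1)$. It remains to prove the pointwise bound
$$F\ge\big(\sqrt{\underline y}-\sqrt p\big)^2-2\big(\sqrt y-\sqrt g\big)^2. \tag{9}$$
If $\underline y=0$, then $F\ge p-y-g$ and $y+g=(\sqrt y-\sqrt g)^2$, so (9) holds.

Suppose $\underline y>0$, and put $\overline y=\max\{y,g\}$. Regarded as a function of $r$,
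$$F(r)=\underline y\log r-p(r-1)-\varphi(\underline y,y).$$
This function decreases for $r\ge\underline y/p$. Using $yg=\underline y\,\overline y$ and $y+g=\underline y+\overline y$, we find
$$F(g/p)=\varphi(\underline y,p)-\varphi(\underline y,\overline y).$$
Since $r\le g/p$, the case $r\ge\underline y/p$ gives
$$F\ge\big(\sqrt{\underline y}-\sqrt p\big)^2-\varphi(\underline y,\overline y). \tag{10}$$

In the remaining case, $r=R<\infty$ and $p<\underline y/R$. The function
$$p\mapsto\underline y\log R-p(R-1)-\big(\sqrt{\underline y}-\sqrt p\big)^2$$
is concave. It is nonnegative at $p=0$ because $R\ge e$. At $p=\underline y/R$ it equals $\varphi(\underline y,p)-(\sqrt{\underline y}-\sqrt p)^2\ge0$. Since $\varphi(\underline y,y)\le\varphi(\underline y,\overline y)$, we obtain (10) again.

Finally, $2(\beta-1)^2-\varphi(1,\beta^2)$ vanishes at $\beta=1$ and has derivative $2(\beta-1)^2/\beta\ge0$. By homogeneity, $\varphi(\underline y,\overline y)\le2(\sqrt y-\sqrt g)^2$. Thus (10) implies (9). □

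## 4 Convergence for exact data

Let $x_k$ be the iterates of (5) with $g=y$, and let $r_k$ be the corresponding quotients. Put $p_k=Ax_k$ and $h_k=H(y,p_k)$. For an admissible solution $z$, Proposition 3.2 has $u=z$ and gives
$$d(z,x_{k+1})+h_k^2\le d(z,x_k). \tag{11}$$
Hence $\sum_kh_k^2\le d(z,x_0)$, and the limit
$$\Lambda(z)=\lim_{k\to\infty}d(z,x_k)$$
exists. If $Ax_k=y$ for some $k$, then $x_{k+1}\le x_k$ with equal integrals, so the iteration is stationary from that index on.

We need a sufficient condition for $\Lambda$ to vanish at some solution. The device of choosing indices with minimal residual is taken from the analysis of Landweber's method in [9].

**Proposition 4.1** Assume (A1)–(A3), and suppose that $R<\infty$ or that (K1) holds. Then there is an admissible solution $x^\dagger$ with $\Lambda(x^\dagger)=0$. In particular, $x_k\to x^\dagger$ in $L^1$.

**Proof:** There is $K\ge1$ with $r_k\le K$ for all $k$. This is clear if $R<\infty$. If $R=\infty$, then $x_k\in\Delta$, and (K1) gives $p_k\ge cy$.

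Call $k$ a record if $h_k\le h_j$ for all $j\le k$. There are infinitely many records, because $h_k\to0$ and a zero residual stays zero.

Let $k$ be a record, let $n<k$, and put $q_j=A^*r_j$. On $\{x_k>0\}$ we have $\log(x_k/x_n)\le\sum_{j=n}^{k-1}(q_j-1)$. Also, $x_k-x_n=\sum_{j=n}^{k-1}x_j(q_j-1)$. Hence
$$d(x_k,x_n)\le\sum_{j=n}^{k-1}\int(x_k-x_j)(q_j-1)=\sum_{j=n}^{k-1}\int(p_k-p_j)(r_j-1).$$
Write $p_k-p_j=2\omega\sqrt{p_j}+\omega^2$ with $\omega=\sqrt{p_k}-\sqrt{p_j}$, so that $\|\omega\|_2\le2h_j$. Where $p_j>0$, the value $r_j$ lies between $1$ and $y/p_j$. Therefore
$$\sqrt{p_j}\,|r_j-1|\le(1+\sqrt K)\,|\sqrt y-\sqrt{p_j}|.$$
The $j$-th term is thus at most $4(1+\sqrt K)h_j^2+4Kh_j^2$, and
$$d(x_k,x_n)\le12K\sum_{j\ge n}h_j^2. \tag{12}$$

By (3), the iterates with record indices form a Cauchy sequence in $L^1$. Its limit $x^\dagger$ satisfies $Ax^\dagger=y$. Fatou's lemma applied to (12) gives $d(x^\dagger,x_n)\le12K\sum_{j\ge n}h_j^2$ for every $n\ge0$, which proves the claim. □

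## 5 The case of noisy data

We allow the data to be binned. Let $B_\delta$ be either the identity or the operator that averages over the cells of a countable partition of $\Sigma$ into sets of finite positive measure. Put $A_\delta=B_\delta A$. This operator satisfies (A1) and (A2), and $A_\delta^*v=A^*v$ when $v$ is constant on the cells. Limits as $\delta\to0$ refer to arbitrary sequences of perturbed problems.

**(A4)** *For each $v\in L^1(\Sigma)$, $B_\delta v\to v$ in $L^1$ as $\delta\to0$. The data satisfy $y^\delta\in L^1_+(\Sigma)$, $B_\delta y^\delta=y^\delta$ and*
$$H^2(y^\delta,B_\delta y)\le\delta .$$

By (3), assumption (A4) holds with $B_\delta=I$ whenever $y^\delta\ge0$ and $\|y^\delta-y\|_1\le\delta$. Signed data may be replaced by their positive part. In all cases, (A4) implies $y^\delta\to y$ in $L^1$.

**Iterative procedure:** Put $x_0^\delta=x_0$ and, with the conventions of (5),
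$$x_{k+1}^\delta=x_k^\delta A^*r_k^\delta,\qquad r_k^\delta=\min\{y^\delta/p_k^\delta,R\},\qquad p_k^\delta=A_\delta x_k^\delta. \tag{13}$$

Fix an admissible solution $z$. Let $z^\delta$ be the function $u$ of Proposition 3.2 for the operator $A_\delta$ and the data $y^\delta$, that is,
$$z^\delta=z\,A^*\min\{1,y^\delta/B_\delta y\}.$$
Then $0\le z^\delta\le z$ and $z^\delta\to z$ in $L^1$. Put
$$D_k^\delta=d(z^\delta,x_k^\delta),\qquad h_k^\delta=H(y^\delta,p_k^\delta).$$

**Proposition 5.1** Under (A1)–(A4), one has $D_0^\delta\le d(z,x_0)+1$ and
$$D_k^\delta-D_{k+1}^\delta\ge\big(h_k^\delta-\sqrt\delta\big)_+^2-2\delta\qquad\text{for all }k. \tag{14}$$

**Proof:** Convexity and $0\le z^\delta\le z$ give $\varphi(z^\delta,x_0)\le\varphi(z,x_0)+x_0$, which proves the first bound. For the second, apply (7) to $A_\delta$. The function $\underline y=\min\{B_\delta y,y^\delta\}$ satisfies $H(\underline y,y^\delta)\le\sqrt\delta$, so $H(\underline y,p_k^\delta)\ge h_k^\delta-\sqrt\delta$. □

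The divergence $d$ is not continuous on $L^1\times L^1$. It nevertheless passes to the limit along the pairs that we need.

**Proposition 5.2** Under (A1)–(A4), for each fixed $k$,
$$\|x_k^\delta-x_k\|_1\to0\quad\text{and}\quad D_k^\delta\to d(z,x_k)\qquad\text{as }\delta\to0.$$

**Proof:** It suffices to prove each limit along a subsequence of an arbitrary sequence. We may therefore assume that sequences converging in $L^1$ also converge a.e.

Suppose that $x_k^\delta\to x_k$ in $L^1$. Then $p_k^\delta\to p_k$ in $L^1$. On $\{y>0\}$ we have $p_k>0$, so $r_k^\delta\to r_k$ a.e. there. On $\{y=0\}$ we have $r_k=0$. Fatou's lemma for the measures $\kappa(t,\cdot)$ now gives $\liminf x_{k+1}^\delta\ge x_{k+1}$ a.e. By Lemma 3.1, $\int x_{k+1}^\delta\to\int x_{k+1}$. Hence
$$\|x_{k+1}^\delta-x_{k+1}\|_1=2\int(x_{k+1}-x_{k+1}^\delta)_++\int(x_{k+1}^\delta-x_{k+1})\to0$$
by dominated convergence. The first assertion follows by induction.

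On $\{z>0\}$ we have $x_k>0$ by (11), and on $\{z=0\}$ we have $z^\delta=0$. Therefore $\varphi(z^\delta,x_k^\delta)\to\varphi(z,x_k)$ a.e. Iterating (6) gives
$$0\le\varphi(z^\delta,x_k^\delta)\le\varphi(z,x_0)+\sum_{j=0}^kx_j^\delta+kz+z\sum_{j<k}V_j^\delta,\qquad V_j^\delta=A_\delta^*\sqrt{p_j^\delta/B_\delta y}.$$
By Jensen's inequality, $\int z\,(V_j^\delta)^2\le\|p_j^\delta\|_1$, which is bounded as $\delta\to0$. Thus $\int_EzV_j^\delta\le C(\int_Ez)^{1/2}$ for every measurable $E$. The other terms of the majorant converge in $L^1$. The majorant is therefore uniformly integrable and tight, and Vitali's theorem proves the second assertion. □

## 6 A stopping rule and the regularization property

Inequality (14) suggests the following rule.

**Stopping rule:** Fix $\tau>1+\sqrt2$ and let
$$k_*(\delta)=\min\big\{k\ge0:\ H(y^\delta,A_\delta x_k^\delta)\le\tau\sqrt\delta\big\}. \tag{15}$$

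We also consider a priori indices satisfying
$$k(\delta)\to\infty,\qquad\delta\,k(\delta)\to0\qquad\text{as }\delta\to0. \tag{16}$$
Put $c_\tau=(\tau-1)^2-2>0$.

**Theorem 6.1** Assume (A1)–(A4), and let $R\in[e,\infty]$. Let $k(\delta)$ be the index (15), or any index satisfying (16).

i) For every admissible solution $z$,
$$k_*(\delta)\le\frac{d(z,x_0)+1}{c_\tau\delta},\qquad H\big(A_\delta x^\delta_{k_*(\delta)},B_\delta y\big)\le(\tau+1)\sqrt\delta .$$

ii) For every admissible solution $z$,
$$\limsup_{\delta\to0}H^2\big(z,x^\delta_{k(\delta)}\big)\le\limsup_{\delta\to0}d\big(z^\delta,x^\delta_{k(\delta)}\big)\le\Lambda(z). \tag{17}$$

iii) Suppose in addition that $R<\infty$ or that (K1) holds. Then
$$\lim_{\delta\to0}\big\|x^\delta_{k(\delta)}-x^\dagger\big\|_1=0,$$
where $x^\dagger$ is the solution of Proposition 4.1. Moreover, $k_*(\delta)=o(1/\delta)$.

**Proof:**

i) By (14),
$$D_k^\delta-D_{k+1}^\delta\ge c_\tau\delta\qquad\text{for }k<k_*(\delta). \tag{18}$$
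Summation gives the first bound. The second is the triangle inequality.

ii) The first inequality follows from (3) and $z^\delta\to z$. For the second, as in [9], it suffices to consider sequences along which $k(\delta)$ is constant or tends to infinity.

A constant value $k$ can occur only for the rule (15). Proposition 5.2 and (15) then give $Ax_k=y$. The exact iteration is stationary from $k$ on, and so $D_k^\delta\to d(z,x_k)=\Lambda(z)$.

Suppose that $k(\delta)\to\infty$, and fix $n$. For small $\delta$, the rule (15) gives $D^\delta_{k(\delta)}\le D_n^\delta$ by (18). An index satisfying (16) gives $D^\delta_{k(\delta)}\le D_n^\delta+2\delta k(\delta)$ by (14). In both cases Proposition 5.2 yields
$$\limsup_{\delta\to0}D^\delta_{k(\delta)}\le d(z,x_n).$$
Now let $n\to\infty$.

iii) Take $z=x^\dagger$ in (17) and use (3). With the same choice, (18) gives $c_\tau\delta\,(k_*(\delta)-n)\le D_n^\delta$ for every $n$. Hence $\limsup c_\tau\delta k_*(\delta)\le d(x^\dagger,x_n)$, and the right side tends to zero as $n\to\infty$. □

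The theorem holds for every choice of data satisfying (A4), so the convergence is uniform over such data. This gives a result for counts in which the stopping rule involves only known quantities.

**Corollary 6.2** Assume (A1)–(A3), and suppose that $R<\infty$ or that (K1) holds. For each exposure $n$, let $\Sigma$ be divided into $N_n$ cells $C_i$ of finite positive measure. Suppose that $N_n\to\infty$, that $N_n/n\to0$, and that the averaging operators tend strongly to the identity. Let $Y_i$ be independent Poisson variables with means $\lambda_i=n\int_{C_i}y$. Put
$$y^\delta=\frac{Y_i}{n|C_i|}\ \text{ on }C_i,\qquad\delta=\frac{2N_n}{n}.$$
Then $k_*(\delta)$ is finite with probability tending to one, and $\|x^\delta_{k_*(\delta)}-x^\dagger\|_1\to0$ in probability.

**Proof:** We have $nH^2(y^\delta,B_\delta y)=\sum_iX_i$, where $X_i=(\sqrt{Y_i}-\sqrt{\lambda_i})^2$. Cells with $\lambda_i=0$ contribute nothing. For the others,
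$$X_i\le\min\{|Y_i-\lambda_i|,\ (Y_i-\lambda_i)^2/\lambda_i\}.$$
Thus $\mathbb EX_i\le1$ and $\mathbb EX_i^2\le\min\{\lambda_i,3+1/\lambda_i\}\le4$. By Chebyshev's inequality, the noise bound in (A4) fails with probability at most $4/N_n$. Apply Theorem 6.1 on the complementary event. □

**Remarks.**

* The last bound in (17) is attained for $B_\delta=I$ and $y^\delta=y$, since then $z^\delta=z$.
* For the Radon transform with $R<\infty$, part iii) and Corollary 6.2 apply to every object with $d(z,x_0)<\infty$. They apply with $R=\infty$ if the kernel is mixed with a positive fraction of a uniform background and $y$ is bounded, since (K1) then holds.
* For the Radon transform itself, with $R=\infty$ and $B_\delta=I$, part i) gives $\int(x^\delta_{k_*(\delta)}-z)A^*v\to0$ for all bounded $v$. Every polynomial has the form $A^*v$, because powers of linear forms span the polynomials. Hence the stopped iterates converge to $z$ weakly as measures.

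## 7 The case of unbinned counts

In this section we assume (A1)–(A3) and (K2), and we take $R=\infty$. Let $s_1,s_2,\dots$ be independent with density $y$. Write
$$Pv=\int vy\,ds,\qquad P_nv=\frac1n\sum_{i=1}^nv(s_i).$$
The EM algorithm for the first $n$ counts is
$$x_0^n=x_0,\qquad x_{k+1}^n=x_k^nq_k^n,\qquad q_k^n(t)=P_n\Big(\frac{a(\cdot,t)}{Ax_k^n}\Big). \tag{19}$$
Here $Ax(s)$ is defined for every $s$ by (1), and we use the version $y=Ax^\dagger$. With $Q=M/m$, we have $x_k^n\in\Delta$ and $1/Q\le q_k^n\le Q$.

If $ds$ has no atoms, the empirical measure is singular with respect to $y\,ds$, so Theorem 6.1 does not apply. Instead we bound the amount by which a density of bounded entropy can overfit the sample. We then show that the iterates have bounded entropy for $O(\sqrt n)$ steps.

For $x\in\Delta$ and $L>0$, put
$$v_x=\frac{Ax}{y}-1,\qquad\ell_n(x)=P_n\log(1+v_x),\qquad\mathcal E_L=\{x\in\Delta:\ d(x,x_0)\le L\}.$$
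With $c_0=1/(4Q^2)$, define
$$\zeta_n(L)=\sup_{x\in\mathcal E_L}\big[\ell_n(x)+c_0P_nv_x^2\big]_+ .$$
All suprema below can be taken over countable sets. Indeed, $L^1(\Omega)$ is separable and $x\mapsto v_x$ is continuous into the supremum norm.

We use three standard inequalities. Let $\mathcal F$ be a countable class of functions with $|f|\le U$ and $Pf^2\le V$. Let $S_n(f)=n^{-1/2}\sum_{i\le n}\varepsilon_if(s_i)$, where the $\varepsilon_i$ are independent random signs, independent of the sample.

(a) *Symmetrization and contraction* [11, Lemma 6.3 and Theorem 4.12]. If $\Phi$ is $K$-Lipschitz on $[-U,U]$ and $\Phi(0)=0$, then
$$\mathbb E\sup_{\mathcal F}|(P_n-P)\Phi(f)|\le4Kn^{-1/2}\,\mathbb E\sup_{\mathcal F}|S_n(f)|.$$

(b) *Talagrand's inequality*, in a form implied by [2, Theorem 12.5]. Let $Z=\sup_{\mathcal F}|(P_n-P)f|$ and $u>0$. With probability at least $1-e^{-u}$,
$$Z\le2\,\mathbb EZ+C\big(\sqrt{Vu/n}+Uu/n\big),$$
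where $C$ is an absolute constant.

(c) *The Gibbs inequality.* For $x\in\Delta$ and bounded $G$, one has $\int xG\le d(x,x_0)+\log\int x_0e^G$.

**Lemma 7.1** Under the assumptions of this section, $\sqrt n\,\zeta_n(L)\to0$ almost surely, for every $L>0$.

**Proof:** For $-1<v\le Q-1$ we have $\log(1+v)\le v-2c_0v^2$. Put $\Phi(v)=v-c_0v^2$. Since $Pv_x=0$,
$$\ell_n(x)+c_0P_nv_x^2\le(P_n-P)\Phi(v_x)-c_0Pv_x^2. \tag{20}$$
Let $Z_n(\gamma)$ be the supremum of $|(P_n-P)\Phi(v_x)|$ over those $x\in\mathcal E_L$ with $Pv_x^2\le\gamma$; an empty supremum is zero. The restriction is void for $\gamma=Q^2$.

Put $b_t=a(\cdot,t)/y-1$. Then $|b_t|\le Q$ and $v_x=\int x(t)b_t\,dt$. Let $\Pi$ be the conditional expectation under $P$ for a partition of $\Sigma$ into $N$ cells, and put $\sigma^2(t)=P(b_t-\Pi b_t)^2\le Q^2$.

The functions $\Pi v_x$ under consideration lie in a ball of radius $\sqrt\gamma$ in a subspace of $L^2(P)$ of dimension at most $N$. Expansion in an orthonormal basis gives
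$$\mathbb E\sup|S_n(\Pi v_x)|\le\sqrt{N\gamma}.$$
For the remainder, (c) gives, for every $\lambda>0$,
$$|S_n(v_x-\Pi v_x)|\le\frac1\lambda\Big(L+\log\int x_0(t)\,e^{\lambda|S_n(b_t-\Pi b_t)|}dt\Big).$$
If $n\ge4\lambda^2Q^2$, the bound $\cosh u\le1+u^2$ for $|u|\le1$ yields
$$\mathbb E\,e^{\lambda|S_n(b_t-\Pi b_t)|}\le2e^{\lambda^2\sigma^2(t)}.$$
By (a) and Jensen's inequality, for such $n$,
$$\sqrt n\,\mathbb EZ_n(\gamma)\le C_Q\Big[\sqrt{N\gamma}+\frac1\lambda\Big(L+\log2+\log\int x_0e^{\lambda^2\sigma^2}\Big)\Big]. \tag{21}$$
In particular, $\mathbb EZ_n(Q^2)=O(n^{-1/2})$.

Next take $\gamma=\gamma_n=n^{-1/4}$ in (21) and let $n\to\infty$. Then refine the partition along a sequence generating the Borel sets, so that $\sigma(t)\to0$ boundedly by martingale convergence. Finally let $\lambda\to\infty$. This shows that $\mathbb EZ_n(\gamma_n)=o(n^{-1/2})$.

Apply (b) with $u=2\log n$, noting that $P\Phi(v_x)^2\le4Pv_x^2$. By the Borel–Cantelli lemma, almost surely,
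$$Z_n(Q^2)=O\big(\sqrt{\log n/n}\big),\qquad Z_n(\gamma_n)=o(n^{-1/2}).$$
For large $n$, the right side of (20) is therefore negative for all $x\in\mathcal E_L$ with $Pv_x^2>\gamma_n$. Hence $\zeta_n(L)\le Z_n(\gamma_n)$ eventually. □

**Theorem 7.2** Assume (A1)–(A3) and (K2). Let $k_n$ be deterministic indices with $k_n\to\infty$ and $k_n=O(\sqrt n)$. Then the EM iterates (19) satisfy
$$\|x^n_{k_n}-x^\dagger\|_1\to0\qquad\text{almost surely.}$$

**Proof:** If $x,x'\in\Delta$ and $x'\le Qx$, then
$$d(x',x_0)\le\log Q+Q\int x\log_+(x/x_0)\le\log Q+Q\big(d(x,x_0)+1\big). \tag{22}$$

*Step 1: a comparison function.* Put $z=x^\dagger$, $\omega_n(t)=P_n(a(\cdot,t)/y)$ and $u_n=z\omega_n$. Then $u_n\in\Delta$ and $1/Q\le\omega_n\le Q$. By (22), $d(u_n,x_0)\le D$ for a deterministic constant $D$. By (4),
$$\omega_n(t)\log\frac{\omega_n(t)}{q_k^n(t)}\le P_n\Big(\frac{a(\cdot,t)}{y}\log\frac{Ax_k^n}{y}\Big).$$
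Multiply by $z(t)$ and integrate. Since $\int u_n\log\omega_n=d(u_n,z)\ge0$, we obtain
$$d(u_n,x_{k+1}^n)\le d(u_n,x_k^n)+\ell_n(x_k^n). \tag{23}$$

*Step 2: the entropy stays bounded.* Put
$$C_1=1+16Q^4,\qquad L_0=C_1(1+D),\qquad L=\log Q+Q(L_0+1),\qquad\zeta_n=\zeta_n(L).$$
By Lemma 7.1, $k_n\zeta_n\to0$ almost surely. Fix $n$ with $k_n\zeta_n\le1$. We show by induction that $x_k^n\in\mathcal E_{L_0}$ for all $k\le k_n$. This is clear for $k=0$.

Suppose it holds for all indices below some $k\le k_n$. By (22), all of $x_0^n,\dots,x_k^n$ lie in $\mathcal E_L$. For $j\le k$, write $p_j=Ax_j^n$, $v_j=v_{x_j^n}$ and $\eta_j=\zeta_n-\ell_n(x_j^n)$. The definition of $\zeta_n$ gives $\eta_j\ge c_0P_nv_j^2$. An EM step does not decrease the likelihood (see [7] or [4, Proposition 1]), so $0\le\eta_k\le\eta_j$.

Using $\rho-1\le\log\rho+(\rho-1)^2/\rho$ with $\rho=p_k/p_j$, we get
$$\int x_k^n\log q_j^n\le P_n\Big(\frac{p_k}{p_j}-1\Big)\le\eta_j-\eta_k+Q^2P_n(v_k-v_j)^2\le C_1\eta_j .$$
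By (23), $-\sum_{j<k}\ell_n(x_j^n)\le D$. Summing over $j<k$ therefore yields
$$d(x_k^n,x_0)=\sum_{j<k}\int x_k^n\log q_j^n\le C_1(k\zeta_n+D)\le L_0 .$$
This completes the induction. In particular, $\ell_n(x_k^n)\le\zeta_n$ for $k\le k_n$, and (23) gives
$$d(u_n,x^n_{k_n})\le d(u_n,x_j^n)+k_n\zeta_n\qquad\text{for }j\le k_n. \tag{24}$$

*Step 3: passage to the limit.* By the strong law of large numbers and Fubini's theorem, almost surely the following holds for a.e. $t$ and every $j$:
$$\omega_n(t)\to1,\qquad P_n\big(a(\cdot,t)/Ax_j\big)\to A^*(y/Ax_j)(t).$$
If $x_j^n\to x_j$ a.e. and in $L^1$, then $Ax_j^n\to Ax_j$ uniformly. It follows that $x_{j+1}^n\to x_{j+1}$ a.e., and in $L^1$ by Scheffé's lemma. So this convergence holds for every fixed $j$.

The function $u_n\log(u_n/x_j^n)$ is dominated by the integrable function
$$Qz\big(|\log(z/x_0)|+(j+1)\log Q\big).$$
Hence $d(u_n,x_j^n)\to d(x^\dagger,x_j)$. Let $n\to\infty$ and then $j\to\infty$ in (24). Proposition 4.1 gives $d(u_n,x^n_{k_n})\to0$. Since $u_n\to x^\dagger$ in $L^1$, the theorem follows from (3). □

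## 8 Sharpness of the results

All examples have $\Omega=\Sigma=[0,1]$ with Lebesgue measure, and $x_0=1$. Choose disjoint intervals $\Sigma_1,\Sigma_2,\dots$ of lengths $c_j>0$. Let $\epsilon(s)$ equal $1$ on one half of each interval and $-1$ on the other half. Given measurable functions with $|w_j|\le1$, define
$$a(s,t)=1+\tfrac12\epsilon(s)w_j(t)\quad(s\in\Sigma_j),\qquad a(s,t)=1\quad\text{otherwise}. \tag{25}$$
Then (A1), (A2) and (K2) hold, with $m=1/2$ and $M=3/2$. On $\Sigma_j$ we have $Ax=\int x+\frac12\epsilon\int xw_j$.

**Theorem 8.1**

i) Let $k(\delta)$ be a function of $\delta$ alone that violates (16). Then there are an injective operator of the form (25), a bounded solution $z\in\Delta$, and data with $\|y^\delta-y\|_1\le\delta$ and $1/2\le y^\delta\le3/2$, such that $x^\delta_{k(\delta)}$ does not converge to $z$ in $L^1$. This holds with $B_\delta=I$ and every $R\in[e,\infty]$.

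ii) Let $k_n$ be a deterministic sequence that does not tend to infinity, or is not $O(\sqrt n)$. Then there are an injective operator of the form (25) and a bounded solution $z\in\Delta$ such that $\|x^n_{k_n}-z\|_1$ does not tend to zero in probability.

**Proof:** Let the $w_j$ be the nonconstant Walsh functions, that is, the finite products of distinct Rademacher functions. Then $A$ is injective.

Consider the data
$$g_j=A(1+w_j)=1+\tfrac12\epsilon1_{\Sigma_j}.$$
If $x=1+\beta w_j$ with $0\le\beta<1$, then $g_j/Ax$ equals $1$ off $\Sigma_j$ and $1+\epsilon(1-\beta)/(2+\epsilon\beta)$ on $\Sigma_j$. It is at most $3/2$, so truncation plays no role. Evaluating (5) on $\{w_j=1\}$ shows that the iterates are $1+\beta_kw_j$, where
$$\beta_0=0,\qquad\beta_{k+1}=\beta_k+c_j\frac{(1+\beta_k)(1-\beta_k)^2}{4-\beta_k^2}.$$
Consequently,
$$\min\{1/2,\ kc_j/16\}\le\beta_k<1. \tag{26}$$

*Indices that do not tend to infinity.* Take $c_j=2^{-j}$ and $z=1+w_1$. By (26), no exact iterate equals $z$. Along a subsequence the stopping index is a constant $k$. In i), take $y^\delta=y$. In ii), Step 3 above gives $x_k^n\to x_k\ne z$ almost surely.

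*The condition $\delta k(\delta)\to0$.* Take $c_j=2^{-j}$ and $z=1$, so that $y=1$. For small $\delta$, choose $j$ with $c_j\le\delta<2c_j$, and let $y^\delta=g_j$. By (26),
$$\|x^\delta_{k(\delta)}-z\|_1\ge\min\{1/2,\ \delta k(\delta)/32\}.$$
This completes the proof of i).

*The condition $k_n=O(\sqrt n)$.* Suppose it fails. Choose increasing integers $n_l\ge8^l$, $l\ge2$, with $k_{n_l}^2\ge4^ln_l$. Choose disjoint sets $G_l$, each consisting of $n_l$ Rademacher functions. If $w_j\in G_l$, put $c_j=2^{-l}/n_l$. For every other $j$, put
$$c_j=2^{-j-1}\min\big(\{1\}\cup\{2^{-l}/n_l:\ w_j\text{ has a factor in }G_l\}\big).$$
Then $\sum_jc_j\le1$. Take $z=1$, so that the counts are uniformly distributed.

Let $n=n_l$ and $k=k_n$. With probability at least $1-2^{-l}$, no count falls in an interval whose function has a factor in $G_l$ without itself belonging to $G_l$.

Let $J$ be the set of $j$ such that $w_j\in G_l$ and $\Sigma_j$ contains exactly one count. Then
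$$\mathbb E|J|=n2^{-l}(1-2^{-l}/n)^{n-1}\ge n2^{-l-1}.$$
Moving one count changes $|J|$ by at most $2$, so the Efron–Stein inequality [2] gives $\operatorname{Var}|J|\le2n$. Hence $|J|\ge n2^{-l-2}$ with probability at least $1-32\cdot2^{-l}$. We work on the intersection of these two events.

For $j\in J$, put $\xi_j=\epsilon(s_i)w_j$, where $s_i$ is the count in $\Sigma_j$. Regard each multiplier in (19) as a function of the independent Rademacher coordinates. It is at most $3$, and it depends on $\xi_j$ through a single term. Switching $\xi_j$ from $-1$ to $1$ raises that term by at least $2/(3n)$. The multiplier therefore grows by a factor of at least $1+2/(9n)\ge e^{1/(6n)}$, and $x_k^n$ grows by a factor of at least $e^{k/(6n)}$. Thus
$$x_k^n=\nu\,W,\qquad\nu=\prod_{j\in J}(1+\beta\xi_j),\qquad\beta=\tanh\frac{k}{12n},$$
where $W$ is nondecreasing in each $\xi_j$. It remains so after the other coordinates are integrated out.

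Let $E=\{\sum_{j\in J}\xi_j\ge\beta|J|/2\}$. Harris's inequality [2] states that nondecreasing functions of independent variables are nonnegatively correlated. Apply it to $1_E$ and $W$ under the product density $\nu$, for which $\int\nu W=1$. Together with Chebyshev's inequality, this gives
$$\int_Ex_k^n\ge\int_E\nu\ge1-\frac4{\beta^2|J|},\qquad|E|\le\frac4{\beta^2|J|}.$$
For an absolute constant $c>0$,
$$\beta^2|J|\ge c\,2^{-l}\min\{n,k^2/n\}\ge c\,2^l.$$
Hence $\|x^n_{k_n}-z\|_1\to2$ in probability along the sequence $n_l$. □

We turn to the choice of space. The weak $L^p$ convergence asserted in Theorems 4.4(ii) and 6.4(iii) of the original version of [15] rests on a uniform $L^\infty$ bound for the iterates. The next example shows that these assertions fail for $p>1$.

**Proposition 8.2** There are a kernel of the form (25) and a solution $z\in\Delta$ with $4/7\le z\le4$ such that the EM iterates (2) with exact data satisfy $\|x_k\|_p\to\infty$ for every $p>1$.

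**Proof:** Choose disjoint intervals $U_j,T_j\subset[0,1/4]$ with
$$|U_j|=2^{-j-3},\qquad|T_j|=2^{-j}\,2^{-2^j}|U_j|.$$
In (25), take $c_j=2^{-j}$ and $w_j=2^{-j}1_{U_j}+1_{T_j}$. Let $z=4$ on $\bigcup_jU_j$ and $z=4/7$ elsewhere.

The multipliers have the form
$$A^*r_k=\lambda_k\Big(1+\sum_j\beta_{k,j}w_j\Big),\qquad\lambda_k=\int r_k\ge\frac13,\qquad\beta_{k,j}=\frac1{2\lambda_k}\int_{\Sigma_j}\epsilon\,r_k .$$
Thus $|\beta_{k,j}|\le1/2$. Since $\int_{\Sigma_j}\epsilon=0$, we also have $|\beta_{k,j}|\le3\|y-Ax_k\|_1\le6h_k$. By (11), $\sum_k\beta_{k,j}^2\le C$ with $C$ independent of $j$.

The limit $x^\dagger$ is constant on each of $(1/4,1]$, $U_j$ and $T_j$. Call its values $\lambda$, $\mu_j$ and $\nu_j$. We have $\lambda\le4/3$ because $x^\dagger\in\Delta$, and $\lambda>0$ because $d(z,x_k)$ is bounded. For $|\beta|\le1/2$,
$$2^j\log(1+2^{-j}\beta)\le\beta\le\log(1+\beta)+\beta^2.$$
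Summing over the iterations and passing to the limit, we get
$$\nu_j/\lambda\ge e^{-C}(\mu_j/\lambda)^{2^j}.$$
If $\mu_j>3$, this gives $\nu_j\ge\lambda e^{-C}2^{2^j}$. On the other hand, $Ax^\dagger=Az$ implies
$$2^{-j}|U_j|\mu_j+|T_j|\nu_j=\int zw_j\ge4\cdot2^{-j}|U_j|.$$
If $\mu_j\le3$, this gives $\nu_j\ge2^{2^j}$.

It follows that $|T_j|\nu_j^p\to\infty$ for every finite $p>1$, so $x^\dagger\notin L^p$. Since $x_k\to x^\dagger$ in $L^1$, Fatou's lemma shows that no subsequence of the iterates is bounded in $L^p$. □

## 9 Conclusions

Suppose that some solution has finite divergence from the initial guess. Under the one-sided condition (K1), the EM algorithm with the rule (15) is then a regularization method in the $L^1$ norm, with no pointwise bounds on the noisy data. With a truncated quotient, the same is true for every Markov kernel. Over the class of kernels bounded above and away from zero, the a priori indices that always work are exactly those with $k\to\infty$, $k\delta\to0$ for deterministic noise, and $k_n\to\infty$, $k_n=O(\sqrt n)$ for unbinned counts.

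For the untruncated iteration without (K1), we have proved the bound (17), but not that $\Lambda$ vanishes. In particular, norm convergence of the untruncated iteration for the Radon transform is not established here. We also give no rates for the reconstruction error.
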